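\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Input Statistics and Hebbian Crosstalk of Arbitrary Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent R\u{a}dulescu classified the effects of synaptic crosstalk on Oja learning by the signs of the input correlations, for three unbiased inputs and crosstalk shared equally by all synapses. We allow any number $n$ of inputs and let crosstalk spread along any connected graph. For every positive definite covariance matrix and almost all coupling strengths, we obtain a complete classification into four classes. For unbiased inputs, a bifurcation then requires the graph of negative correlations to be regular. We also determine, up to a factor $n^{o(1)}$, how much crosstalk a typical sign pattern tolerates. With variance $v$, covariances $\pm c$ and $k$ neighbors per synapse, the principal component is lost when the leaked fraction of each update reaches $(c\sqrt n/v)\min\{1,\sqrt k\,n^{-1/6}\}$. Local crosstalk thus destroys learning at a level about $n^{1/6}$ times lower than isotropic crosstalk.
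\end{abstract}

\section{Introduction}

Plasticity induced at one synapse can affect its neighbors on the dendrite~\cite{HS}. The existing classification of such effects in the Oja model~\cite{R} treats all synapses as equally close to each other. We ask what happens without this assumption. Do the signs of the input correlations still determine the dynamics? Which bifurcations survive a change of geometry? Does the geometry affect how much error a large network can tolerate?

Section~\ref{model} describes the model and earlier work. In Section~\ref{classes} we classify the dynamics in every dimension and on every connected graph, and recover the three-dimensional theorem of~\cite{R}. In Section~\ref{large} we find the error threshold for typical inputs in high dimensions. Section~\ref{disc} discusses the results and their limits. The longer proofs are in two appendices.

\subsection{The inspecific Oja model on a graph}\label{model}

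A linear neuron receives $n\ge3$ inputs with positive definite covariance matrix $C$. Under Oja's rule~\cite{Oja} with an error matrix $E$, the averaged weights obey~\cite{RCA}
\begin{equation}\label{oja}
\dot w=\gamma\,[\,ECw-(w^TCw)\,w\,].
\end{equation}
Let $G$ be a connected simple graph on the synapses, with a strength $\theta_e>0$ on each edge. For $e=\{i,j\}$, let $b_e$ be the difference of the $i$-th and $j$-th coordinate vectors. We take
\[
E=I-\epsilon L,\qquad L=L(\theta)=\sum_e\theta_e\,b_eb_e^T,\qquad 0\le\epsilon<\epsilon_{\max}=1/\|L\|.
\]
Then $E$ is symmetric and positive definite, has nonnegative entries, and fixes $\one=(1,\dots,1)^T$. The \emph{isotropic} model of~\cite{R} is the complete graph with all $\theta_e=1$.

The matrix $EC$ is similar to the symmetric matrix $A=C^{1/2}EC^{1/2}$. Write $V_\epsilon$ for the leading eigenspace of $EC$, and $V=V_0$ for that of $C$. The solution of \eqref{oja} is
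\[
w(t)=y(t)\Big(1+2\gamma\int_0^t y(s)^TCy(s)\,ds\Big)^{-1/2},\qquad y(t)=e^{\gamma tEC}w(0).
\]
So almost every trajectory converges to a point of $V_\epsilon$ at which $w^TCw$ equals the leading eigenvalue. If $V_\epsilon$ is a line, there are two opposite attractors. Otherwise there is an ellipsoid of neutral equilibria. By a \emph{bifurcation} we mean a change of $\dim V_\epsilon$ at some $\epsilon>0$.

The input is \emph{unbiased} if $C=vI+cS$, where $c>0$ and the \emph{sign pattern} $S$ is symmetric, with zero diagonal and entries $\pm1$ elsewhere.

R\u{a}dulescu, Cox and Adams~\cite{RCA} found a gradual loss of accuracy for positively correlated inputs. R\u{a}dulescu and Adams~\cite{RA} found a bifurcation for two negatively correlated inputs, and Elliott~\cite{El} studied bifurcations for nonlinear rules. Our starting point is \cite[Theorem 2.1]{R}: for $n=3$, unbiased input and isotropic crosstalk, the number of negative correlations determines which of four behaviors occurs. That paper also treats all-negative correlations in dimension $n$, and proposes a random matrix analysis of the other patterns.

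An isotropic error matrix differs from a multiple of $I$ by rank one. Finite-rank perturbations of random matrices are well understood~\cite{BV,BWZ}, but a general geometry gives a perturbation of large rank. The closest results we know in that setting are the decorrelation of bulk eigenvectors under deterministic deformations~\cite{CEHK}, and the sensitivity of the top eigenvector to random resampling of entries~\cite{BLZ}. Here we need the top eigenvector under a deterministic deformation, on both sides of the threshold.

\section{Classes of inputs under arbitrary crosstalk}\label{classes}

\subsection{Covariance patterns in any dimension}

The classification depends on whether $\one$ is an eigenvector of $C$, that is, on whether the rows of $C$ have equal sums.

\begin{thm}\label{classification}
Fix a positive definite $C$ and a connected graph $G$. For Lebesgue almost all strengths $\theta$, the following holds on the whole interval $0<\epsilon<\epsilon_{\max}$.
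\begin{description}
\item[A.] If $\one\in V$, then $V_\epsilon=\R\one$.
\item[B.] If $\one$ is not an eigenvector of $C$ and $\dim V\ge2$, then $V_\epsilon$ is a line depending analytically on $\epsilon$. As $\epsilon\to0$, it tends to a line that minimizes $w^TLw/\|w\|^2$ within $V$.
\item[C.] If $\one$ is not an eigenvector of $C$ and $\dim V=1$, then $V_\epsilon$ is a line different from $V$. It depends analytically on $\epsilon$ and tends to $V$ as $\epsilon\to0$.
\item[D.] If $C\one=\mu_0\one$ and $\one\notin V$, put
\[
\epsilon_*=\max_{0\ne y\perp\one}\frac{y^T(I-\mu_0C^{-1})y}{y^TLy}>0 .
\]
Then $V_\epsilon$ is an analytic line in $\one^\perp$ for $\epsilon<\epsilon_*$, a plane for $\epsilon=\epsilon_*$, and the line $\R\one\perp V$ for $\epsilon>\epsilon_*$.
\end{description}
In particular, there is one bifurcation if the input is in class \textbf{D} and $\epsilon_*<\epsilon_{\max}$, and none otherwise.

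For unbiased input the class depends only on $S$. Let $N$ be the adjacency matrix of the graph of negative correlations. If this graph is $d$-regular, the class is \textbf{A} when $d-\lambda_{\min}(N)\le n/2$, and \textbf{D} otherwise. If it is not regular, the class is \textbf{C} when the largest eigenvalue of $S$ is simple, and \textbf{B} otherwise.
\end{thm}

The main step is a non-crossing statement. Among all real symmetric matrices, multiple eigenvalues have codimension two~\cite{vNW}. This does not settle our question, since $C$ is fixed and a tree supplies only $n-1$ parameters. Let $\mathcal W=\one^\perp$ if $\one$ is an eigenvector of $C$, and $\mathcal W=\R^n$ otherwise. This space is invariant under $C$, $E$ and $A$. Appendix 1 proves the following.

\begin{prop}\label{noncrossing}
For almost all $\theta$, the largest eigenvalue of $A$ on $\mathcal W$ is simple for every $\epsilon\in(0,\epsilon_{\max})$.
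\end{prop}

\begin{proof}[Proof of Theorem \ref{classification}]
Let $\mu$ be the largest eigenvalue of $C$. Since $G$ is connected, $E\prec I$ on $\one^\perp$ in the order of quadratic forms. In class \textbf{A}, the eigenvalues of $A$ on $\one^\perp$ are therefore below $\mu$, while $A\one=\mu\one$.

In class \textbf{D}, we have $A\one=\mu_0\one$. The substitution $y=C^{1/2}x$ gives
\[
x^T(A-\mu_0I)x=y^T(I-\mu_0C^{-1})y-\epsilon\,y^TLy .
\]
Hence the largest eigenvalue on $\one^\perp$ is above, at or below $\mu_0$ according as $\epsilon$ is below, at or above $\epsilon_*$. It is simple by Proposition~\ref{noncrossing}, so its eigenline is analytic.

In classes \textbf{B} and \textbf{C}, the proposition shows that $V_\epsilon$ is an analytic line. By Rellich's theorem on analytic symmetric families, the leading unit eigenvector $x_\epsilon$ of $A$ can be chosen to have a limit in $V$ as $\epsilon\to0$. Comparing its Rayleigh quotient with that of a unit vector $x\in V$ gives
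\[
x_\epsilon^TC^{1/2}LC^{1/2}x_\epsilon\le\mu\,x^TLx .
\]
So the limit minimizes $x^TLx$ among unit vectors of $V$.

In class \textbf{C}, the equality $V_\epsilon=V=\R x$ would force $L(\theta)x\in\R x$. This is a linear condition on $\theta$. If it held for all $\theta$, an edge $e$ with $b_e^Tx\neq0$ would give $x\parallel b_e$. An adjacent edge $f$ would then give $x\parallel b_f$, which is impossible. So the condition holds only on a null set.

Finally, $S=\one\one^T-I-2N$ has the same eigenspaces as $vI+cS$. It has $\one$ as an eigenvector exactly when $N$ is regular. The eigenvalue is then $n-1-2d$, and the largest eigenvalue on $\one^\perp$ is $-1-2\lambda_{\min}(N)$.
\end{proof}

In terms of learning, the four classes behave as follows.

\medskip\noindent\textbf{\emph{Class A.}} A principal component is learned exactly, for every geometry and every error level.

\medskip\noindent\textbf{\emph{Class B.}} The input has many principal directions. Arbitrarily weak crosstalk selects one that varies least along the graph.

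\medskip\noindent\textbf{\emph{Class C.}} The learned direction drifts smoothly, with no exchange of stability.

\medskip\noindent\textbf{\emph{Class D.}} At $\epsilon_*$ the learned direction jumps to one orthogonal to every principal component. The jump occurs for all strengths with $\epsilon_*<\epsilon_{\max}$, because the formula for $\epsilon_*$ did not use Proposition~\ref{noncrossing}.

\subsection{Three inputs}

For three unbiased inputs, no strengths need to be excluded.

\begin{prop}\label{three}
For $n=3$, the patterns with $0,1,2,3$ negative correlations are in classes \textbf{A}, \textbf{B}, \textbf{C}, \textbf{D} respectively. Theorem~\ref{classification} holds for them for every connected $G$ and every $\theta$, with one change: in class \textbf{D} with isotropic crosstalk, $V_\epsilon=\one^\perp$ for $\epsilon<\epsilon_*$ and $V_{\epsilon_*}=\R^3$.
\end{prop}

\begin{proof}
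Class \textbf{A} was proved for all $\theta$. With three negative correlations, $\mu_0=v-2c$ and $C=(v+c)I$ on $\one^\perp$. Let $\ell$ be the smallest positive eigenvalue of $L$. Then $\epsilon_*=3c/((v+c)\ell)$, and for $0<\epsilon<\epsilon_*$ the space $V_\epsilon$ is the $\ell$-eigenspace of $L$. This is a line unless $L$ is a multiple of the isotropic Laplacian.

In the other two cases, label the inputs so that $C_{13}=C_{23}=-C_{12}$. A multiple leading eigenvalue $\lambda$ of $EC$ would have an eigenvector $w\perp\one$. Then $\one^TCw=\one^TECw=0$, which forces $w\parallel(1,-1,0)^T$. This is an eigenvector of $C$, hence also of $L$, so $\theta_{13}=\theta_{23}>0$. (Absent edges have strength zero.)

With one negative correlation, $V$ is spanned by $w$ and $(1,1,2)^T$, and $\lambda=(v+c)(1-2\epsilon\theta_{12}-\epsilon\theta_{13})$. The Rayleigh quotient of $A$ at $(1,1,2)^T$ is $(v+c)(1-\epsilon\theta_{13}/3)>\lambda$, a contradiction.

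With two negative correlations, $\lambda\le v-c$. But the leading eigenvalue is at least $\one^TC\one/\one^TE^{-1}\one=v-2c/3$, again a contradiction. Here $V$ is spanned by $(1,1,-1)^T$, which is neither parallel nor orthogonal to $\one$. It is thus not an eigenvector of $L$, and $V_\epsilon\ne V$.
\end{proof}

The isotropic case is \cite[Theorem 2.1]{R}.\footnote{Our letters follow the definition of the classes in~\cite{R}. The comments after the theorem there describe \textbf{B} and \textbf{C} in the opposite order.} In higher dimensions, the words ``almost all'' are needed. For $n\ge5$, let $S_{12}=S_{34}=1$ and let all other correlations be negative. This pattern is in class \textbf{C}, with $V$ spanned by $(1,1,-1,-1,0,\dots,0)^T$. Under isotropic crosstalk this vector remains an eigenvector. Its eigenvalue $(1-n\epsilon)(v+3c)$ tends to zero and is overtaken. By Theorem~\ref{classification}, almost every perturbation of the strengths removes this bifurcation.

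\section{The error threshold in high dimensions}\label{large}

As $n\to\infty$, almost all sign patterns are in class \textbf{C}. Indeed, two given vertices of a random graph have equal degrees with probability $O(n^{-1/2})$, and the top eigenvalue is simple with probability tending to one~\cite{So}. We now find how quickly the drift in this class destroys learning.

Rescale the strengths so that $\operatorname{tr}L=n$. Then $\epsilon$ is the average fraction of an update that leaks to other synapses. Define the \emph{effective number of neighbors} $k$ by
\[
\frac1k=\frac1n\operatorname{tr}(L-I)^2 .
\]
For a regular graph with equal strengths, $k$ is the degree and $\|L\|\le2$. Thus $k=2$ on a ring and $k=n-1$ in the isotropic model. Put
\[
r=\frac{v}{c\sqrt n},\qquad \epsilon_c=\frac1r\,\min\{1,\sqrt k\,n^{-1/6}\}.
\]
We assume $r\ge3$, which makes $C$ positive definite with probability tending to one. For large $n$ this is weaker than the condition $v>(n-1)c$ of~\cite{R}.

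\begin{thm}\label{threshold}
Fix $K,\delta>0$. For each $n$, let $L,v,c,\epsilon$ be deterministic, with $\operatorname{tr}L=n$, $\|L\|\le K$, $r\ge3$ and $0\le\epsilon<\epsilon_{\max}$. Let $S$ be a uniformly random sign pattern. Let $x$ be a unit principal component of $C=vI+cS$, and let $w$ be any unit vector in $V_\epsilon$.
\begin{enumerate}
\item[(a)] If $\epsilon\le n^{-\delta}\epsilon_c$, then $|x^Tw|\to1$ in probability.
\item[(b)] If $\epsilon\ge n^{\delta}\epsilon_c$, then $|x^Tw|\to0$ in probability, provided that $k\le n^{1/50}$, or $\epsilon r\to0$, or $\epsilon r\to\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix 2. The strengths need not be generic. The proviso in (b) leaves out only $\epsilon$ of order $1/r$ with $k>n^{1/50}$. If such an $\epsilon$ exceeds $n^\delta\epsilon_c$, then (b) already applies at the smaller error $n^{\delta/2}\epsilon_c$. So the proviso does not affect where accuracy is first lost.

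\medskip\noindent\textbf{Local crosstalk.} For bounded $k$, the threshold is $(c/v)\,n^{1/3+o(1)}$. At all larger errors, the learned direction is asymptotically orthogonal to the principal component.

\medskip\noindent\textbf{Widespread crosstalk.} The threshold grows like $\sqrt k$ until $k$ reaches $n^{1/3}$, where $\epsilon_c$ saturates at $(c/v)\,n^{1/2}$. The isotropic model therefore gives the correct exponent only when each synapse has at least $n^{1/3-o(1)}$ effective neighbors.

\section{Discussion}\label{disc}

The four behaviors found in~\cite{R} describe the inspecific Oja model in every dimension and on every connected graph, for almost all coupling strengths. A bifurcation that is robust to changes in the strengths requires equal row sums in $C$. Other crossings occur only for a null set of strengths.

The absence of a bifurcation does not protect a large network. A typical input has principal eigenvalues very close together, and local crosstalk mixes their eigenvectors at a low error level. At equal total leakage, an error spread over many synapses is tolerated better than one concentrated on a few.

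Our results concern the averaged equation and symmetric error matrices. Theorem~\ref{threshold} concerns random signs, and inputs with a well separated principal component may be more robust. We have not determined the accuracy within a factor $n^{o(1)}$ of $\epsilon_c$, or in the range left out of part (b).

\section*{Appendix 1}

\begin{proof}[Proof of Proposition \ref{noncrossing}]
Absorb $\epsilon$ into $\theta$ and work on the open set $\Omega$ of positive strengths with $\|L(\theta)\|<1$. With $a_e=C^{1/2}b_e\in\mathcal W$,
\[
A(\theta)=C-\sum_e\theta_e\,a_ea_e^T .
\]
Let $Z\subset\Omega$ be the semialgebraic set on which the largest eigenvalue $\lambda$ of $A|_{\mathcal W}$ is multiple. It suffices to show that $Z$ has codimension at least two, since the cone over $Z$ is then a null set. Suppose it does not. Then $Z$ contains a smooth hypersurface $\Sigma$ on which $\lambda$ has constant multiplicity $j\ge2$. The spectral projection $\Pi$ is smooth along $\Sigma$. Put $\beta_e=\Pi a_e$.

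\emph{The vectors $\beta_e$ span the eigenspace.} Otherwise some eigenvector $x\in\mathcal W$ is orthogonal to all $a_e$. Then $Cx=\lambda x$, and $C^{1/2}x\parallel\one$ because $G$ is connected. So $\one$ is an eigenvector of $C$ lying in $\mathcal W$, contrary to the definition of $\mathcal W$.

\emph{They lie on two orthogonal lines.} Differentiate $A\Pi=\lambda\Pi$ along a tangent vector $\tau$ of $\Sigma$ and multiply by $\Pi$:
\[
\sum_e\tau_e\,\beta_e\beta_e^T=-(\partial_\tau\lambda)\,\Pi .
\]
The traceless parts $T_e=\beta_e\beta_e^T-\|\beta_e\|^2\Pi/j$ thus satisfy $\sum_e\tau_eT_e=0$ for every tangent $\tau$. Hence $T_e=\nu_eT$ for a single matrix $T$, where $\nu$ is normal to $\Sigma$. All the matrices $\beta_e\beta_e^T$ lie in the span of $\Pi$ and $T$, so they commute. Any two nonzero $\beta_e$ are therefore parallel or orthogonal. Three mutually orthogonal ones would give three independent matrices in that span. So $j=2$, and the nonzero $\beta_e$ occupy exactly two orthogonal lines.

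\emph{One eigenvector extends off $\Sigma$.} Shrink $\Sigma$ around a point where the number of nonzero $\beta_e$ is maximal. The set $F$ of edges with $\beta_e$ nonzero and on the first line is then constant. Let $x(\theta)$ be a smooth unit vector on that line, so that
\begin{equation}\label{support}
a_e^Tx(\theta)\ne0\iff e\in F .
\end{equation}
Choose $e'$ with $\beta_{e'}$ nonzero and on the second line. Since $T_{e'}\ne0$, we have $\nu_{e'}\ne0$, so the $\theta_{e'}$ direction is transverse to $\Sigma$. Since $a_{e'}^Tx=0$, changing $\theta_{e'}$ leaves $(\lambda,x)$ an eigenpair. This extends $(\lambda,x)$ to a smooth eigenpair satisfying \eqref{support} on an open set $\Omega'\subset\Omega$.

\emph{The contradiction.} The set $F$ is nonempty and omits $e'$. By connectedness, there are edges $e\in F$ and $f\notin F$ with a common vertex. Fix $\theta\in\Omega'$ and add a small $s$ to $\theta_e$. The eigenpair satisfies
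\[
(A(\theta)-\lambda(s))\,x(s)=s\,(a_e^Tx(s))\,a_e,\qquad \lambda'(s)=-(a_e^Tx(s))^2\ne0 .
\]
For all but finitely many small $s$, the vector $x(s)$ is thus a nonzero multiple of $(A(\theta)-\lambda(s))^{-1}a_e$. By \eqref{support}, the rational function $z\mapsto a_f^T(A(\theta)-z)^{-1}a_e$ has infinitely many zeros and vanishes identically. At $z=0$ this reads
\[
b_f^T(I-L(\theta))^{-1}b_e=0 .
\]
The left side is rational in $\theta$ and vanishes on $\Omega'$, so it also vanishes at $\theta=0$. But $b_f^Tb_e=\pm1$.
\end{proof}

\section*{Appendix 2}

We prove Theorem~\ref{threshold}. Estimating high moments by integration by parts is the method of~\cite{HKR,LS}. Bounding overlaps by traces of two resolvents follows~\cite{CES,CEHK}. We may assume $\delta\le1/400$.

\subsection*{Preliminaries}

Put $H=S/\sqrt n$, so that $C=c\sqrt n\,(r+H)$. Write $\av P=n^{-1}\operatorname{tr}P$ and $|P|_2=\av{PP^*}^{1/2}$. The symbol $\lesssim$ hides a constant. In this appendix, $X\prec Y$ (or $X=O_\prec(Y)$) means that $\mathbb P(|X|>n^aY)\le n^{-b}$ for all fixed $a,b>0$ and large $n$, uniformly in the parameters. Our random variables are polynomially bounded, so events of such small probability can be ignored in expectations. By a net argument, these bounds hold simultaneously over bounded intervals of parameters on which the Lipschitz constants are polynomial in $n$. We use two published results.

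\medskip\noindent\textbf{Edge universality}~\cite{So}. The pair $n^{2/3}(\lambda_1(H)-2,\lambda_2(H)-2)$ converges in law to the same limit as for the Gaussian orthogonal ensemble. The two limit points are finite and distinct. Applying this to $\pm H$, and noting that $\one^TH\one/n$ has variance at most $2/n$, we see that the following event $\mathcal G$ has probability tending to one:
\begin{gather*}
|\lambda_{j}(H)-2|\le n^{-2/3}\log n\quad(j=1,2),\qquad \lambda_1(H)-\lambda_2(H)\ge n^{-2/3}/\log n,\\
\|H\|<3,\qquad |\one^TH\one|\le n .
\end{gather*}

\noindent\textbf{Local law}~\cite[Theorem 1.9 and Remark 1.10]{HKR}. Let $D$ be deterministic, real and symmetric, with $\|D\|\le1/4$. Let $|\re z|\le10$ and $n^{-1+a}\le\eta=\im z\le1$, with $a>0$ fixed. Put $R=(z-H-D)^{-1}$ and $g=\av R$. Let $m$ be the solution with $\im m<0$ of
\[
m=\av M,\qquad M=(z-m-D)^{-1}.
\]
Then $\|M\|\lesssim1$ and, for deterministic unit vectors $y,y'$,
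\begin{equation}\label{law}
g-m\prec\frac1{n\eta},\qquad y^*(R-M)y'\prec\rho:=|\im m|+\eta+\frac1{n\eta}.
\end{equation}
Both results allow a zero diagonal. The identity $RR^*=-\im R/\eta$ and the singular value decomposition give, for deterministic $P$,
\begin{equation}\label{ward}
\|Ry\|^2\prec\rho/\eta,\qquad |PR|_2+|RP|_2\prec|P|_2\sqrt{\rho/\eta},\qquad \av{P(R-M)}\prec|P|_2\,\rho .
\end{equation}
The imaginary part of $m=\av M$ gives
\begin{equation}\label{imm}
|M|_2^2=\frac{|\im m|}{\eta+|\im m|}<1,\qquad\text{so } |m|<1 .
\end{equation}

\noindent\textbf{Integration by parts.} Let $\partial_P$ be the derivative in $H$ in the symmetric direction $P$, extended complex linearly in $P$. Let $\partial_{ij}$ correspond to $P=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. For a uniform sign $\zeta=\pm n^{-1/2}$, the trapezoid rule gives $\Ex\,\zeta f(\zeta)=n^{-1}\Ex f'(\zeta)+O(n^{-2}\sup|f'''|)$. Sum this over $i\ne j$ and add the diagonal terms. For a matrix $F(H)$ and a scalar $\Phi(H)$ we obtain
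\begin{equation}\label{ibp}
\Ex\,\av{HF}\Phi=\Ex\big[\mathcal S(F)\,\Phi+n^{-2}\partial_{F+F^T}\Phi\big]+O(\mathcal R),
\end{equation}
where
\[
\mathcal S(F)=n^{-2}\sum_{i,j}\partial_{ij}F_{ji},\qquad
\mathcal R=n^{-1}\max_{i,j}\max_{a\in\{1,3\}}\Ex\sup|\partial_{ij}^a(F_{ji}\Phi)| .
\]
The supremum is over $|H_{ij}|\le n^{-1/2}$. For resolvents $R,R'$ of real symmetric shifts of $H$, and deterministic $P$, differentiation gives
\begin{equation}\label{S}
\begin{aligned}
\mathcal S(RP)&=\av R\av{RP}+n^{-1}\av{R^2P},\\
\mathcal S(RR')&=(\av R+\av{R'})\av{RR'}+n^{-1}\av{R^2R'+RR'^2}.
\end{aligned}
\end{equation}
All resolvent entries below are $O_\prec(n^{1/20})$. By the resolvent identity, the bounds that we use on entries and column norms therefore persist when one entry of $H$ changes by $O(n^{-1/2})$. So they may be used inside $\mathcal R$.

\medskip\noindent\textbf{The learned vector.} Define $B_\lambda=\lambda E^{-1}-r$. The leading eigenvalue of $E(r+H)$ is
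\[
\hat\lambda=\max_{y\neq0}\frac{y^T(r+H)y}{y^TE^{-1}y}.
\]
On $\mathcal G$ it lies in $[r-1,r+3]$; for the lower bound take $y=\one$. The matrix $B_{\hat\lambda}-H$ is positive semidefinite, and its kernel is $V_\epsilon$.

\subsection*{Below the threshold}

\begin{lem}\label{defect}
In the setting of the local law, let $Q\in\{I,D\}$ and $Q^\circ=Q-\av{QM^2}I$. Then
\[
U:=\av{Q(R-M)}-(g-m)\av{QMR}\ \prec\ \Theta:=\frac{\|Q\|\rho+\sqrt{|Q|_2|Q^\circ|_2\,\rho}}{n\eta}.
\]
\end{lem}

\begin{proof}
By homogeneity we may rescale $Q$ to have norm one. Put $F=RMQ$. Since $HR=(z-D)R-I$, we have $U=\av{HF}-g\av F$. Apply \eqref{ibp} with $\Phi=U^{p-1}\bar U^p$, where $p\ge2$. By \eqref{S} and \eqref{ward}, $\mathcal S(F)-g\av F\prec\Theta$. Next,
\[
\partial_PU=\av{PR\,[\,Q-\av{QMR}-(g-m)QM\,]\,R}.
\]
The bracket equals $Q^\circ+O_\prec(|Q|_2\rho)I+O_\prec(\rho)QM$. By Cauchy--Schwarz, \eqref{ward} and $\|R\|\le1/\eta$,
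\[
n^{-2}\partial_{F+F^T}U\prec\frac{|Q|_2\,(|Q^\circ|_2+\rho|Q|_2)\,\rho}{(n\eta)^2}\lesssim\Theta^2 .
\]
The same holds for $\bar U$. For the remainder, we have $n^{-1}\partial_{ij}^aF_{ji}\prec\|Q\|/n\le\Theta$ when $0\le a\le3$, and $\partial_{ij}^aU\prec\|Q\|\rho/(n\eta)\le\Theta$ when $1\le a\le3$. Hence
\[
\Ex|U|^{2p}\le n^{o(1)}\sum_{l=1}^{2p}\Theta^l\,\Ex|U|^{2p-l}.
\]
The inequalities of H\"older and Markov finish the proof.
\end{proof}

\begin{lem}\label{stable}
Put $t=n^{-1/6-\delta}$ and $\kappa=\delta/12$. Let $D$ be deterministic, real and symmetric, with
\[
\|D\|\lesssim n^{-\delta},\qquad \av{D^2}\lesssim t^2,\qquad \av{D(I-D)^{-1}}=0 .
\]
With probability tending to one, $H+D$ has exactly one eigenvalue above $(\lambda_1(H)+\lambda_2(H))/2$. It lies within $n^{-2/3-\kappa}$ of $\lambda_1(H)$, and its unit eigenvector is $\pm x+o(1)$.
\end{lem}

\begin{proof}
\emph{Step 1: the deterministic equation.} Let $\re z\ge2$, $\eta\ge n^{-2/3}$ and $|z-2|=o(1)$. Put $\omega=z-m$, so that $1\le|\omega|\le4$ by \eqref{imm}. The hypotheses give $\av D=O(t^2)$. Thus $\av{\varphi(D)}=\varphi(0)+O(t^2)$ whenever $\varphi$ has two bounded derivatives near $0$. In particular,
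\begin{equation}\label{DM}
\av{DM}=\av{D(M-(I-D)^{-1})}=(1-\omega)\av{DM(I-D)^{-1}}=O(t^2|\omega-1|).
\end{equation}
The identity $\omega m=1+\av{DM}$ becomes $(\omega-1)^2=\omega(z-2)+O(t^2|\omega-1|)$. Since $t^2=o(|z-2|^{1/2})$,
\begin{equation}\label{omega}
\omega=1+(1+o(1))\sqrt{z-2}.
\end{equation}
The root is the principal one: this follows from $\im\omega>0$ when $\re z=2$, and then from continuity. Consequently $1-\av{M^2}=1-\omega^{-2}+O(t^2)$ and $1-|M|_2^2=1-|\omega|^{-2}+O(t^2)$ both have modulus of exact order $|z-2|^{1/2}$. By \eqref{imm}, $|\im m|\lesssim\eta|z-2|^{-1/2}$. All this also holds for $D=0$.

\emph{Step 2: no outliers.} Take $z=2+a+in^{-2/3}$ with $n^{-2/3+\kappa}\le a\le n^{-\delta/2}$. Then $|\im m|\lesssim n^{-1/3-\kappa/2}$ and $\rho\lesssim n^{-1/3}$. For $Q=I$ we have $U=(g-m)(1-\av{M^2}+O_\prec(\rho))$. Lemma~\ref{defect} gives
\[
g-m\prec n^{-1/3}\big(\rho/\sqrt a\big)^{1/2}\lesssim n^{-1/3-\kappa/4}.
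\]
An eigenvalue at $2+a$ would force $|\im g|\ge n^{-1/3}$, so there is none in this range. On $\mathcal G$ we also have $\lambda_1(H+D)\le2+n^{-\delta/2}$. Hence, with probability tending to one,
\begin{equation}\label{nooutlier}
\lambda_1(H+D)\le2+n^{-2/3+\kappa}.
\end{equation}

\emph{Step 3: comparison of resolvents.} Now take $z=2+i\eta$ with $\eta=n^{-2/3+\kappa}$, and put $h=\sqrt\eta$. Then $nh^3=n^{3\kappa/2}$ and $\rho\lesssim h$. Define
\begin{gather*}
R_0=(z-H)^{-1},\qquad R_1=(z-H-D)^{-1},\qquad g_a=\av{R_a},\\
\Delta=R_1-R_0,\qquad \xi=\av\Delta,\qquad W=|\Delta|_2^2,\qquad T=\av{DR_1}.
\end{gather*}
By \eqref{law} and \eqref{omega}, outside a negligible event,
\begin{equation}\label{ga}
g_a=1-(1+o(1))\sqrt{i\eta},\qquad |R_a|_2^2\lesssim1/h\qquad(a=0,1).
\end{equation}
Apply Lemma~\ref{defect} with $Q=D$, using \eqref{DM} and $\av{DMR_1}\prec t^2+th$. This gives
\begin{equation}\label{T}
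T\prec t^2h+\frac{t^2+th+n^{-\delta}h+t\sqrt h}{nh^2}\lesssim n^{-2/3-\delta}.
\end{equation}

We use the identity $z\Delta=H\Delta+DR_1$ twice. First take its normalized trace, multiply by $\bar\xi$, and apply \eqref{ibp} with $F=\Delta$ and $\Phi=\bar\xi$:
\[
\Ex\,(z-g_0-g_1)|\xi|^2=\Ex\big[(T+n^{-1}\av{R_1^2-R_0^2})\bar\xi+2n^{-2}\av{\Delta(\bar R_1^2-\bar R_0^2)}\big]+O(n^{-1+o(1)}h).
\]
For the remainder we used that resolvent entries are $O_\prec(1)$, while $\xi$ and its derivatives are $O_\prec(h)$. Since $R_1^2-R_0^2=\Delta R_1+R_0\Delta$, the two traces on the right are $O(\sqrt{W/h})$ and $O(W/h^2)$. By \eqref{ga}, $z-g_0-g_1=(2+o(1))\sqrt{i\eta}$. Young's inequality yields
\begin{equation}\label{xi}
\Ex|\xi|^2\lesssim\frac{\Ex|T|^2}{h^2}+\frac{\Ex W}{n^2h^3}+n^{-1+o(1)}.
\end{equation}

Next multiply the identity by $\Delta^*$ and take the normalized trace. Apply \eqref{ibp} with $F=\Delta\Delta^*$ and $\Phi=1$. Summing \eqref{S} over the four products $R_a\bar R_b$, with their signs, gives
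\begin{align*}
\Ex\,(z-2\re g_0)W={}&\Ex\big[2\re(\xi\av{R_1\Delta^*})+2n^{-1}\re\av{(R_1^2-R_0^2)\Delta^*}\big]\\
&+\Ex\av{DR_1\Delta^*}+O(n^{-1+o(1)}/h).
\end{align*}
Here the remainder is bounded using $(R_a\bar R_b)_{ij}\prec1/h$, from \eqref{ward}. On the left, $z-2\re g_0=(\sqrt2+o(1))h$. The first term on the right is $O(|\xi|\sqrt{W/h})$. The second is $O(W/(nh^2))=o(h)W$. For the third, $DR_1=(z-H)\Delta$ and $R_0^*(z-H)=I+2i\eta R_0^*$ give
\[
\av{DR_1\Delta^*}=-\frac{\im T}{\eta}-\xi-2i\eta\av{R_0^*\Delta}=O\Big(\frac{|T|}{h^2}+h\Big).
\]
By Young's inequality again,
\[
\Ex W\lesssim h^{-3}\,\Ex|\xi|^2+h^{-3}\,\Ex|T|+1 .
\]
Insert \eqref{xi}. The coefficient of $\Ex W$ on the right is $O(n^{-2}h^{-6})=O(n^{-3\kappa})$, so that term can be absorbed. With \eqref{T} and $h\ge n^{-1/3}$, we obtain $\Ex W\le n^{1/3-\delta+o(1)}$. Since $\|\Delta\|^2\le nW$, we have $\|\Delta\|\le n^{2/3-\delta/3}$ with probability tending to one.

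\emph{Step 4: eigenvectors.} Put $\vartheta=n^{-2/3-\kappa}$. Let $y$ be a unit eigenvector of $H+D$ whose eigenvalue $a$ satisfies $|a-2|\le\eta$. Then $\|(R_0-(z-a)^{-1})y\|\le\|\Delta\|$. For real $a'$ with $|a'-a|\ge\vartheta$, we have $|(z-a')^{-1}-(z-a)^{-1}|\gtrsim\vartheta/\eta^2$. So the component of $y$ along eigenvalues of $H$ outside $[a-\vartheta,a+\vartheta]$ has norm
\[
O(\eta^2\|\Delta\|/\vartheta)=O(n^{-\kappa}).
\]
The same holds with $H$ and $H+D$ exchanged. Applied to $x$, it shows that $H+D$ has an eigenvalue within $\vartheta$ of $\lambda_1(H)$. Conversely, on $\mathcal G$ and under \eqref{nooutlier}, the estimate applies to every eigenvalue of $H+D$ above $(\lambda_1(H)+\lambda_2(H))/2$. It shows that the eigenvector is $\pm x+o(1)$. By orthogonality there is only one such eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(a)]
Here $\epsilon r\le n^{-\delta}$ and $\epsilon r/\sqrt k\le t$. For $\lambda\in[r+3/2,r+2]$, the spectrum of $B_\lambda$ lies in $[\lambda-r,\lambda-r+O(\epsilon r)]$. By continuity, some deterministic $\lambda_0$ in this range satisfies $\av{(B_{\lambda_0}-I)^{-1}}=1$.

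Put $D=2-B_{\lambda_0}$, so that $\av{D(I-D)^{-1}}=0$. Then $D$ is not definite, and so $\|D\|\lesssim\epsilon r$. The map $\ell\mapsto\lambda_0/(1-\epsilon\ell)$ is $O(\epsilon r)$-Lipschitz on $[0,K]$. Hence $\av{D^2}-\av D^2\lesssim(\epsilon r)^2/k$. As $|\av D|\le2\av{D^2}=o(1)$, we get $\av{D^2}\lesssim t^2$. Thus Lemma~\ref{stable} applies.

The matrix
\[
B_{\hat\lambda}-H=2-(H+D)+(\hat\lambda-\lambda_0)E^{-1}
\]
has smallest eigenvalue zero, and $E^{-1}\ge I$. Therefore $|\hat\lambda-\lambda_0|\le|\lambda_1(H+D)-2|\lesssim n^{-2/3}\log n$. The vector $w$ is a leading eigenvector of $H+D-(\hat\lambda-\lambda_0)(E^{-1}-I)$. This matrix differs from $H+D$ by $O(n^{-2/3-\delta}\log n)$ in norm. The top gap of $H+D$ is at least $n^{-2/3}/(4\log n)$, so $w=\pm x+o(1)$.
\end{proof}

\subsection*{Above the threshold}

\begin{lem}\label{chaos}
Let $n^{-1/3}\le\psi\le n^{-\delta}$, and put $\tau=n^\delta\psi$, $\eta_0=1/(n\psi)$, $\eta_1=\psi^2$ and $\Lambda=n^{1/20}$. For a deterministic real symmetric $B$ and $|a-2|\le n^{-2/3}\log n$, put
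\[
R_0=(a+i\eta_0-H)^{-1},\qquad R_1=(B+i\eta_1-H)^{-1}.
\]
Suppose that $(R_1)_{ij}\prec\Lambda$ and $\av{R_1}-m_1\prec\psi$, where $m_1$ is deterministic, $|m_1|\le2$ and $|1-m_1|\ge\tau$. Then
\[
Y:=\av{\im R_0\,\im R_1}\prec1/\tau .
\]
\end{lem}

\begin{proof}
We have $0\le Y=\frac12\re(\av{\bar R_0R_1}-\av{R_0R_1})$. Fix $p\ge2$, and let $\mathcal N$ be the larger of the $L^{2p}$ norms of these two traces. The estimates below are the same for both, so we treat $X=\av F$ with $F=R_0R_1$.

Put $z_0=a+i\eta_0$, $g_j=\av{R_j}$ and $s=1-m_1$. Since $\eta_0\le\psi^2$, the local law with $D=0$ gives $g_0-1\prec\psi$ and $\rho\prec\psi$. Hence $z_0-g_0-g_1=s+O_\prec(\psi)$. Multiply $z_0X=g_1+\av{HF}$ by $\Phi=X^{p-1}\bar X^p$ and use \eqref{ibp}:
\begin{equation}\label{loop}
\Ex\,(z_0-g_0-g_1)|X|^{2p}=\Ex\big[(g_1+n^{-1}\av{R_0F+FR_1})\Phi+n^{-2}\partial_{F+F^T}\Phi\big]+O(\mathcal R).
\end{equation}
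We have
\[
|F|_2^2=\frac{Y}{\eta_0\eta_1}=\frac{nY}\psi,\qquad |R_0|_2^2\prec n\psi^2,\qquad |R_1|_2^2=\frac{|\im g_1|}{\eta_1}\prec\frac{|s|}{\psi^2}.
\]
Since $n\psi^3\ge1$ and $\psi\le|s|$, Cauchy--Schwarz gives $n^{-1}\av{R_0F+FR_1}\prec\sqrt{|s|Y}$. Also $\partial_PX=\av{P(FR_0+R_1F)}$, so
\[
n^{-2}|\partial_{F+F^T}X|\lesssim n^{-2}|F|_2^2/\eta_0=Y .
\]
The same bound holds for $\bar X$.

It remains to bound $\mathcal R$. The column norms satisfy $\|R_0\mathbf e_i\|^2\prec n\psi^2$ and $\|R_1\mathbf e_i\|^2\prec\Lambda/\psi^2$. So the entries of $F$ are $O_\prec(\sqrt{n\Lambda})$, and those of $R_0R_1R_0$ and $R_1R_0R_1$ are $O_\prec(n\Lambda/\psi)$. It follows that
\[
\partial_{ij}^bF_{ji}\prec\sqrt n\,\Lambda^{b+1/2}\quad(0\le b\le3),\qquad \partial_{ij}^bX\prec\Lambda^b/\psi\quad(1\le b\le3).
\]
In particular, varying one entry changes $X$ by $O_\prec(1/\tau)$. As $1/\psi=n^\delta/\tau$,
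\[
\mathcal R\le n^{-1/2+3\delta+o(1)}\Lambda^{7/2}\,\Ex(|X|+1/\tau)^{2p-1}\le(\mathcal N+1/\tau)^{2p-1}.
\]
Insert these bounds in \eqref{loop}, and use H\"older's inequality with $\|Y\|_{2p}\le\mathcal N$:
\[
|s|\,\mathcal N^{2p}\le n^{o(1)}\big[\psi\,\mathcal N^{2p}+|s|^{1/2}\mathcal N^{2p-1/2}+(\mathcal N+1/\tau)^{2p-1}\big].
\]
The first term is absorbed because $\psi\le n^{-\delta}|s|$. Since $|s|\ge\tau$, we get $\mathcal N\le n^{o(1)}/\tau$. As $p$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(b)]
Let $\lambda\in[r-1,r+3]$ be deterministic and let $B=B_\lambda$. We first show that every matrix $M=(B-\zeta)^{-1}$ with $\zeta\notin\R$ satisfies
\begin{equation}\label{spread}
|M-I|_2^2\gtrsim\min\{1,\epsilon r\}^2/k .
\end{equation}
Let $\ell_i$, $B_i$ and $M_i$ be corresponding eigenvalues of $L$, $B$ and $M$. Then $|B_i-B_j|\ge\lambda\epsilon|\ell_i-\ell_j|$. Since $|1/y-1|\ge\frac12\min\{1,|y-1|\}$ for complex $y\ne0$,
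\[
|M_i-1|+|M_j-1|\ge\tfrac12\min\{1,|B_i-B_j|\}\gtrsim\min\{1,\epsilon r\}\,|\ell_i-\ell_j| .
\]
Squaring and averaging over $i,j$ proves \eqref{spread}. Now fix a small constant $c_0=c_0(K)>0$. After passing to subsequences, there are three cases.

\medskip\noindent(\textbf{I}) \emph{$\epsilon r\le c_0$.} The hypothesis gives $(\epsilon r)^2/k\ge n^{-1/3+2\delta}$. Take $\psi=n^{-1/3}$. The local law applies to $R_1$, with $D=\av B-B$ and $z=\av B+i\eta_1$. It gives $(R_1)_{ij}\prec1$ and $\av{R_1}-m\prec\psi$. By \eqref{imm}, $|M-I|_2^2\le2|1-m|$. So \eqref{spread} gives $|1-m|\ge\tau$ for large $n$, and Lemma~\ref{chaos} applies.

\medskip\noindent(\textbf{II}) \emph{$\epsilon r>c_0$ and $k\le n^{1/50}$.} Take $\psi=n^{-1/40}$, so that $\|R_1\|\le1/\eta_1=\Lambda$. Put $g_1=\av{R_1}$ and $m_1=\Ex g_1$. Resampling one row of the upper triangle of $H$ is a change of rank at most two, and alters $g_1$ by $O(\Lambda/n)$. By the bounded differences inequality, $g_1-m_1$ is subgaussian on the scale $n^{-1/2}\Lambda\le\psi$.

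With $M=(B+i\eta_1-m_1)^{-1}$, we have $\|M\|\le\Lambda$ and
\[
g_1=\av M+\av{HR_1M}-m_1\av{R_1M}.
\]
Applying \eqref{ibp} with $F=R_1M$ and $\Phi=1$ gives
\[
m_1=\av M+O(n^{-1/2}\Lambda^3+n^{-1}\Lambda^5)=\av M+O(n^{-7/20}).
\]
Since $\im\av M=-(\eta_1+|\im m_1|)|M|_2^2$, it follows that $|M|_2^2\le1+O(n^{-3/10})$. Hence $|m_1|\le2$ and $|M-I|_2^2\le2|1-m_1|+O(n^{-3/10})$. By \eqref{spread}, $|1-m_1|\gtrsim n^{-1/50}$. This exceeds $\tau=n^{\delta-1/40}$ for large $n$, so Lemma~\ref{chaos} applies again.

\medskip
In both cases, $Y\prec1/\tau$ holds simultaneously in $a$ and $\lambda$. The Lipschitz constant in $\lambda$ is indeed polynomial, because $\partial_\lambda R_1=-R_1E^{-1}R_1$ and $\lambda E^{-1}R_1=I+(r+H-i\eta_1)R_1$. On $\mathcal G$ we may therefore take $a=\lambda_1(H)$ and $\lambda=\hat\lambda$. Then $-\im R_0\ge xx^T/\eta_0$ and $-\im R_1\ge ww^T/\eta_1$, so
\[
(x^Tw)^2\le n\eta_0\eta_1Y=\psi Y\prec n^{-\delta}.
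\]

\noindent(\textbf{III}) \emph{$\epsilon r\to\infty$ and $k>n^{1/50}$.} On $\mathcal G$, the relations $w^T(B_{\hat\lambda}-H)w=0$ and $E^{-1}\ge I+\epsilon L$ give $w^TLw\le4/(\hat\lambda\epsilon)\to0$. Let $\Pi$ be the spectral projection of $L$ for $[0,1/2]$. Then $\|(I-\Pi)w\|\to0$. By Chebyshev's inequality, $\Pi$ has rank at most $4n/k$.

Use the local law with $D=0$ at $z=\lambda_1(H)+i\eta$, where $\eta=n^{-1+1/100}$. For deterministic unit $y$ it gives $(x^Ty)^2\le\eta\,|\im y^TRy|\prec\eta$. Summing over an orthonormal basis of the range of $\Pi$, we get $\|\Pi x\|^2\prec n^{-1/100}$. Therefore $|x^Tw|\le\|\Pi x\|+\|(I-\Pi)w\|\to0$ in probability.
\end{proof}

\end{document}
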